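\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\C}{\mathbb C}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sW}{\mathsf W}
\newcommand{\ai}{\mathfrak a}

\begin{document}
\title{\bf Optimal Gradient Compression\\ at Many Accuracies Simultaneously}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Albasyoni, Safaryan, Condat and Richt\'arik determined, to within three bits, the expected communication needed to send a unit vector in $\R^d$ with squared error $\alpha$. Their theorem fixes $\alpha$ before encoding. We extend it to a single message whose prefixes serve several accuracies, and we find the smallest possible overhead above their bound. For $k$ fixed accuracies it is $(k-1)(\frac12\log d-\log\log d)+\cO(1)$ bits. For all accuracies up to a budget of $B$ bits, with $\log^4d\le B=\cO(d)$, it is $\Theta(B^{1/3})$. When $B=o(d)$ we also find the leading constant. It is $(3\pi^2/\ln^22)^{1/3}\approx3.95$ if the error bound must hold surely and length is measured on average. It is $(4\ai^3/(9\ln^22))^{1/3}\approx2.28$, where $-\ai$ is the largest zero of the Airy function, if the error bound holds in expectation and length is measured in the worst case. The lower bounds apply to arbitrary codes with unlimited shared randomness. A tree version of Spherical Compression attains them.
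\end{abstract}

\section{Introduction}

Workers in distributed and federated learning compress their gradients because communication is expensive. Often a worker cannot know how many bits will arrive: a round may end at a deadline, or one broadcast may reach receivers with different bandwidths. It is then natural to send one bit stream that can be cut short, and to ask that each prefix be nearly as accurate as the best message of that length.

\subsection{Related Work}

Throughout, $\log$ has base $2$. Let $P(\alpha,d)=\frac12I_\alpha(\frac{d-1}2,\frac12)$ be the normalized area of a cap of angular radius $\arcsin\sqrt\alpha$ on the unit sphere of $\R^d$, where $I_\alpha$ is the regularized incomplete beta function. Albasyoni et al.~\cite[Theorems 6 and 8]{ASCR} proved that the least expected number of bits that guarantees squared error at most $\alpha$ lies in
\begin{equation}\label{eq:source}
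\big[-\log P(\alpha,d),\ -\log P(\alpha,d)+3\big).
\end{equation}
Their Spherical Compression sends the index of the first shared random point that is close to the input. For worst-case length they used sphere coverings \cite{BW,Dumer} to show that the uncertainty principle $\alpha4^{b/d}\ge1$ of \cite{SSR} is tight up to $\cO(\log d)$ bits. Later work treats the high-distortion regime \cite{ZGM}, efficient quantizers \cite{LLLB}, and one-shot rates up to an additive constant \cite{FHAL}. These results concern one accuracy at a time.

Coding for several accuracies is called successive refinement. For a Gaussian source it costs nothing at order $d$ \cite{EC}, and with a fixed number of levels it costs nothing at order $\sqrt d$ \cite{NIW,ZTM}. Rateless schemes lose $o(d)$ bits at every prefix \cite{NW}. Applying an optimal covering to the residual in stages of $m$ bits loses $\cO(m+\frac Bm\log d)$ of the first $B$ bits, which gives $\cO(\sqrt{B\log d})$. To our knowledge, the true size of the loss has not been determined before.

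Several of our tools are borrowed. Random tree codes go back to Jelinek \cite{Jelinek}. Choosing a codeword in proportion to its likelihood is the likelihood encoder \cite{SCP}, and we remove shared randomness as Newman does \cite{Newman}. For a branching random walk with independent steps, the cube-root law with the factor $3\pi^2$ is due to Fang and Zeitouni \cite{FZ} and to Faraud, Hu and Shi \cite{FHS}. The Airy zero appears in a related problem in \cite{MZ}. The main new point here is that no designed code can improve on these constants at low rate.

\subsection{Contributions}

The \emph{overhead} of a scheme is the largest excess of its length over $-\log P(\alpha,d)$ among the accuracies $\alpha$ that it serves. As in \cite{ASCR}, there is a worst-case analysis (WCA) and an average-case analysis (ACA).

$\bullet$ {\bf (WCA) All accuracies, error in expectation.} For $\log^3d\ll B\ll d$, the optimal overhead up to budget $B$ is $(2.278\ldots+o(1))B^{1/3}$ (Theorem~\ref{thm:B}).

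$\bullet$ {\bf (ACA) Any fixed number of accuracies.} For $k$ accuracies we determine the optimal overhead up to an additive constant (Theorem~\ref{thm:k}). The setting of \eqref{eq:source} is $k=1$.

$\bullet$ {\bf (ACA) All accuracies, sure error bound.} For $\log^3d\ll B\ll d$, the optimal overhead is asymptotic to $c_\C B^{1/3}$ with $c_\C\approx3.95$. A deterministic fixed-length scheme attains it (Theorem~\ref{thm:C}).

When $B$ is proportional to $d$ we obtain the order $d^{1/3}$ (Corollary~\ref{cor}) but not the constant. We do not narrow the $\log\log d$ gap in the single-accuracy estimate of \cite[Theorem 5]{ASCR}, and we make no claim of polynomial running time.

\section{Classes of Progressive Compression Operators}\label{sec:classes}

Inputs are unit vectors, since the norm can be sent separately.

\begin{definition}[Progressive operators]
Let $A\subset(0,1)$. Encoder and decoder share a random seed that is independent of the input. For each seed and each $\alpha\in A$ they have a prefix-free set of binary words and a map from these words to $\R^d$. On input $x$ the encoder, which may also use private randomness, chooses a word $E_\alpha(x)$ from each set, so that $E_\alpha(x)$ is a prefix of $E_{\alpha'}(x)$ whenever $\alpha'<\alpha$. The vector decoded from $E_\alpha(x)$ is $\cC_\alpha(x)$.
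\end{definition}

Given the seed, a word determines the words of all coarser levels.

\begin{definition}[Optimal overheads]
The quantity $\Delta_\B(A,d)$ is the infimum of all $\Delta$ such that some progressive operator satisfies, for all unit $x$ and all $\alpha\in A$,
\[
\E\|\cC_\alpha(x)-x\|^2\le\alpha,\qquad |E_\alpha(x)|\le-\log P(\alpha,d)+\Delta\quad\text{almost surely}.
\]
The quantity $\Delta_\C(A,d)$ is defined in the same way from the requirements
\[
\|\cC_\alpha(x)-x\|^2\le\alpha\quad\text{almost surely},\qquad \E|E_\alpha(x)|\le-\log P(\alpha,d)+\Delta .
\]
\end{definition}

These correspond to the classes $\B(\alpha)$ and $\C(\alpha)$ of \cite{ASCR}. In this notation, \eqref{eq:source} says that $0\le\Delta_\C(\{\alpha\},d)<3$.

We have $P(\alpha,d)=c_d\,\alpha^{(d-1)/2}\int_0^1s^{(d-3)/2}(1-\alpha s)^{-1/2}ds$, where $c_d\asymp\sqrt d$ and $P(1,d)=\frac12$. Hence $P(\alpha,d)/\alpha^{(d-1)/2}$ increases with $\alpha$, and
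\begin{equation}\label{eq:P}
P(\alpha,d)\asymp d^{-1/2}\alpha^{d/2}\ \text{ for fixed }\alpha,\qquad
-\log P(\alpha,d)=\tfrac d2\log\tfrac1\alpha+\cO(\log d).
\end{equation}
The second estimate is uniform for $\alpha$ bounded away from $0$. The accuracies available with a budget of about $B$ bits therefore form the interval
\[
A_B=[4^{-B/d},1).
\]

\subsection{New Compressor: Tree Spherical Compression}

{\bf Construction.} Let $\sQ$ be the law of a sequence $(v_1,\dots,v_k)$ that does not depend on $x$. Take a rooted tree with $N_j$ nodes at depth $j$, in which nodes of equal depth have equally many children. Label it from the root down: the children of a node receive independent labels from the conditional law under $\sQ$ given their ancestors' labels.

{\bf Encoding scheme.} The encoder selects a leaf and sends the path to it, so that the first $\log N_j$ bits identify the node at depth $j$. Leaves are weighted by the likelihood ratio of a law $\sP$ that depends on $x$ and is carried by accurate sequences. The next lemma says when the tree is large enough.

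\begin{lemma}\label{lem:tree}
Suppose that for each $j$ the law of $(v_1,\dots,v_j)$ under $\sP$ has density $w_j\le M_j$ with respect to its law under $\sQ$. For measurable $0\le F\le1$, let $Z_F$ be the average of $w_kF$ over the label sequences of all leaves. Then
\[
\E Z_F=\E_\sP F,\qquad \operatorname{Var}Z_F\le\sum_{j=1}^kM_j/N_j .
\]
\end{lemma}

All proofs are in the Appendix.

\section{Worst-Case Analysis}\label{sec:wca}

Let $-\ai=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

\begin{theorem}\label{thm:B}
Let $d\to\infty$ with $B/\log^3d\to\infty$ and $B/d\to0$. Then
\[
\Delta_\B(A_B,d)=(c_\B+o(1))B^{1/3},\qquad c_\B=\Big(\frac{4\ai^3}{9\ln^22}\Big)^{1/3}\approx2.28 .
\]
The upper bound needs no shared randomness and remains valid for $B=\cO(d)$.
\end{theorem}

Here is an informal reason for the exponent. Measured in bits, the accuracy of successive prefixes moves like a random walk. It cannot run ahead of the number of bits sent, and it is not allowed to fall more than $\Delta$ behind. Confining it in this way for $B$ steps uses up about $B/\Delta^2$ bits, and these count towards the overhead. Thus $\Delta\gtrsim B/\Delta^2$.

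\begin{remark}[Unbiased operators]
With shared randomness, Theorem~\ref{thm:B} also holds if level $\alpha$ must be unbiased with variance $\omega=\alpha/(1-\alpha)$. Multiplying such an output by $1-\alpha$ gives expected squared error at most $\alpha$, so the lower bound transfers. Conversely, conjugating by a shared uniform orthogonal map gives $\E\cC_\alpha(x)=\beta x$ with $\beta$ independent of $x$. Then $0\le\E\|\cC_\alpha(x)\|^2\le2\beta-(1-\alpha)\le\beta^2/(1-\alpha)$, so $\cC_\alpha/\beta$ is unbiased with variance at most $\omega$.
\end{remark}

\section{Average-Case Analysis}\label{sec:aca}

\subsection{Finitely many accuracies}

The constant-order precision of \eqref{eq:source} extends to any fixed number of levels.

\begin{theorem}\label{thm:k}
Fix $1>\alpha_1>\dots>\alpha_k>0$. As $d\to\infty$,
\[
\Delta_\C(\{\alpha_1,\dots,\alpha_k\},d)=(k-1)\Big(\frac12\log d-\log\log d\Big)+\cO(1),
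\]
where the implied constant depends only on $\alpha_1,\dots,\alpha_k$.
\end{theorem}

In particular, no scheme stays within a bounded number of bits of the optimum at two accuracies at once.

\subsection{All accuracies}

\begin{theorem}\label{thm:C}
Let $d\to\infty$ with $B/\log^3d\to\infty$ and $B/d\to0$. Then
\[
\Delta_\C(A_B,d)=(c_\C+o(1))B^{1/3},\qquad c_\C=\Big(\frac{3\pi^2}{\ln^22}\Big)^{1/3}\approx3.95 .
\]
The upper bound is attained by a deterministic operator with fixed word lengths and remains valid for $B=\cO(d)$.
\end{theorem}

\begin{corollary}\label{cor}
For every $C>0$ there is $c>0$ such that, for all large $d$ and all $\log^4d\le B\le Cd$, both $\Delta_\B(A_B,d)$ and $\Delta_\C(A_B,d)$ lie between $cB^{1/3}$ and $4B^{1/3}$.
\end{corollary}

Taking $C=32$ covers all such budgets up to the size of an uncompressed single-precision vector.

\appendix
\part*{Appendix}

\section{Proof for Section \ref{sec:classes}}

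\begin{proof}[Proof of Lemma \ref{lem:tree}]
The labels along each path have law $\sQ$, which gives the mean. For the variance, choose two leaves independently and uniformly. If their paths share only the root, their terms are independent. They share the node at depth $j$ with probability $1/N_j$. If that is their deepest common node, their continuations are conditionally independent, so the product of their terms has mean at most $\E_\sQ w_j^2\le M_j$.
\end{proof}

\section{All Accuracies: Proofs of Theorems \ref{thm:B} and \ref{thm:C}}

We prove the two theorems together. Define a function $\Phi$ on $\R^n$ and a constant $K$ by
\[
\text{case }\B:\quad\Phi(y)=\frac1n\sum_iy_i,\quad K=\frac{4\ai^3}{27};\qquad\qquad
\text{case }\C:\quad\Phi(y)=\max_iy_i,\quad K=\pi^2 .
\]
Put $T=B\ln2$, $U=T^{1/3}$ and $D(t)=e^{-2t/d}$. Measured in nats, the claimed overhead is $((3K)^{1/3}+o(1))U$. Since $\log d=o(U)$, estimate \eqref{eq:P} lets us measure the overhead at level $\alpha=D(t)$ against $t$ nats.

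We use two standard Dirichlet operators. The operator $-\partial_z^2$ on $(0,1)$ has lowest eigenvalue $\pi^2$, with eigenfunction $\sin\pi z$. The operator $-\partial_z^2+\lambda z$ on $(0,\infty)$ has lowest eigenvalue $\ai\lambda^{2/3}$, with eigenfunction $\mathrm{Ai}(\lambda^{1/3}z-\ai)$. Their semigroups are trace class and are given by the Feynman--Kac formula. Brownian motions have variance $2$ per unit time.

\subsection{The cost of confining a walk}

For $y,g\in\R^n$ with $\sum_ig_i=0$, define
\[
\rho(y,g)=\Phi(y)-\min_i(y_i+g_i).
\]
This quantity is nonnegative and depends on $y$ only through its increments. Let $W=(W_1,\dots,W_n)$ be a walk with $W_1=0$ and independent $N(0,2\tau)$ steps.

\begin{lemma}\label{lem:ball}
For every $0<\varepsilon<1/(2K)$ there are $\tau>0$ and $n$ such that the function
\[
f(u)=n\tau\Big(\frac{K(1-\varepsilon)}{(u+\varepsilon)^2}-\varepsilon\Big),\qquad u\ge0,
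\]
satisfies $\E e^{f(\rho(W+s,g))}\le\frac12$ for all $s,g\in\R^n$ with $\sum_ig_i=0$.
\end{lemma}

\begin{proof}
Let $H$ be convolution with $N(0,2\tau)$ on $L^2(\R)$. For integrable $0\le\chi\le1$, acting by multiplication, put $\theta(\chi)=\|H^{1/2}\chi H^{1/2}\|$. This norm is monotone in $\chi$ and invariant under translations of $\chi$. Writing $\tilde\chi_i=\chi_i(\cdot+s_i)$, we obtain
\begin{equation}\label{eq:transfer}
\int\E\prod_{i=1}^n\chi_i(z+W_i+s_i)\,dz
=\langle\tilde\chi_1,H\tilde\chi_2H\cdots H\tilde\chi_n\rangle
\le\|\chi_1\|_2\|\chi_n\|_2\prod_{i=2}^{n-1}\theta(\chi_i).
\end{equation}

Take $\chi=1_{[0,1]}$ or $\chi(z)=e^{-\lambda\tau z}1_{z\ge0}$. Let $\mathcal H$ be the corresponding Dirichlet operator and $e_0$ its lowest eigenvalue. Fix $t>0$ and put $m=\lfloor t/\tau\rfloor$. Since $H^{1/2}\chi H^{1/2}$ is positive,
\[
\theta(\chi)^m\le\operatorname{tr}(H^{1/2}\chi H^{1/2})^m
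=(4\pi m\tau)^{-1/2}\,\E\int\prod_{i=1}^m\chi(z+\beta_{i\tau})\,dz,
\]
where $\beta$ is a Brownian bridge of duration $m\tau$. In terms of the values $\beta_{i\tau}$, the inner integral equals $(1-\max+\min)_+$ or $e^{-\lambda m\tau(\mathrm{mean}-\min)}/(\lambda m\tau)$, respectively. By bounded convergence and Feynman--Kac, the right side tends to $\operatorname{tr}e^{-t\mathcal H}$ as $\tau\to0$. Letting $t\to\infty$ afterwards gives
\begin{equation}\label{eq:theta}
\limsup_{\tau\to0}\tau^{-1}\ln\theta(\chi)\le-e_0 .
\end{equation}

Write $\rho=\rho(W+s,g)$. We claim that for each $u>0$,
\begin{equation}\label{eq:small}
\limsup_{\tau\to0}\ \limsup_{n\to\infty}\ \frac1{n\tau}\ln\sup_{s,g}\Pr(\rho\le u)\le-\frac K{u^2}.
\end{equation}

In case $\B$, use \eqref{eq:transfer} with the shift $s+g$ and every $\chi_i$ equal to $\chi=e^{-\lambda\tau z}1_{z\ge0}$. Its left side is $\E e^{-\lambda n\tau\rho}/(\lambda n\tau)$. Hence $\Pr(\rho\le u)\le\frac n2e^{\lambda n\tau u}\theta(\chi)^{n-2}$. For $\lambda=(2\ai/(3u))^3$ we have $\lambda u-\ai\lambda^{2/3}=-K/u^2$, so \eqref{eq:theta} gives \eqref{eq:small}.

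In case $\C$, put $\ell_i=u+\sqrt\tau+g_i$. If some $\ell_i$ is negative, the event $\rho\le u$ is empty. Otherwise $0\le\ell_i\le n(u+\sqrt\tau)$, and the $\ell_i$ have mean $u+\sqrt\tau$. On the event $\rho\le u$, all $z$ in an interval of length $\sqrt\tau$ satisfy $z+W_i+s_i\in[-\ell_i,0]$ for every $i$. Thus
\[
\sqrt\tau\,\Pr(\rho\le u)\le n(u+\sqrt\tau)\prod_{i=2}^{n-1}\theta(1_{[0,\ell_i]}).
\]
By scaling, $\theta(1_{[0,\ell]})$ depends only on $\tau/\ell^2$. Given $\eta>0$, monotonicity and \eqref{eq:theta} therefore show that for small $\tau$ and all $\ell\ge0$,
\[
\theta(1_{[0,\ell]})\le\exp\big(-(1-\eta)\pi^2\tau/(\ell+\eta)^2\big).
\]
Apply Jensen's inequality to the convex decreasing function $(\ell+\eta)^{-2}$. Then let $n\to\infty$, $\tau\to0$ and $\eta\to0$ in turn. This proves \eqref{eq:small}.

Finally, choose $\tau$ so small that, for all large $n$,
\[
\Pr(\rho\le l\varepsilon)\le e^{-n\tau K(1-\varepsilon)/(l\varepsilon)^2},\qquad l=1,\dots,\lceil\varepsilon^{-2}\rceil .
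\]
Each event $(l-1)\varepsilon\le\rho\le l\varepsilon$ contributes at most $e^{-n\tau\varepsilon}$ to $\E e^{f(\rho)}$. The event $\rho>1/\varepsilon$ contributes at most $e^{-n\tau\varepsilon/2}$. For large $n$ the total is at most $\frac12$.
\end{proof}

\subsection{Lower bounds}

Fix $\delta>0$. Suppose that, along a sequence of parameters as in the theorems, there are progressive operators with overhead at most $\delta U$ nats. We show that $\delta^3\ge3K$. Fix a small $\varepsilon>0$ and take $\tau,n,f$ from Lemma~\ref{lem:ball}. Implied constants may depend on these choices, but all estimates are uniform in the indices $i$ and $j$.

{\bf Setup.} Let $N=\lfloor U/(n\tau)\rfloor$. For $1\le i\le nN$ put $t_i=i\tau U^2$ and $D_i=D(t_i)$. Then $t_i\le T$, and $D_i=1-o(1)$ because $B=o(d)$. Block $j$ consists of the indices $(j-1)n<i\le jn$.

Let $x$ be uniform on the unit sphere. Projecting outputs onto the unit ball does not increase errors, so we may assume that $y_i=\sqrt d\,\cC_{D_i}(x)$ has norm at most $\sqrt d$. Let $X$ be $x$ times an independent radius whose law is that of the norm of a standard Gaussian vector conditioned to lie in $[\sqrt d,\sqrt d+1/d]$. The conditioning event has probability $(1+o(1))/(\sqrt\pi d)$. So $X$ has density at most $2d\varphi$, where $\varphi$ is the standard Gaussian density on $\R^d$. Define
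\[
Y_i=\frac{\|X-y_i\|^2-dD_i}2,\qquad G_i=|E_{D_i}(x)|\ln2-t_i,\qquad S_i=G_i+\frac{Y_i}{D_i}.
\]
Replacing $\sqrt d\,x$ by $X$ changes squared distances to $y_i$ by $o(1)$. Our assumptions therefore give
\begin{equation}\label{eq:hyp}
\text{case }\B:\ \ \E Y_i\le1,\ \ G_i\le\delta U;\qquad\qquad
\text{case }\C:\ \ Y_i\le1,\ \ \E G_i\le\delta U .
\end{equation}

{\bf Counting words.} For a word $w$ of level $i$, let $\gamma_w$ be the density of $N(y_i,D_iI)$. Since $\|X\|^2\ge d$, we have $e^{-S_i}\le2^{-|w|}\gamma_w(X)/\varphi(X)$ when $w$ is sent. Condition on the seed, sum over $w$, and use Kraft's inequality. For every nonnegative function $F$ of the seed, the word and $X$, this yields
\begin{equation}\label{eq:count}
\E[e^{-S_i}F]\le2d\,\sup_{\mathrm{seed},\,w}\int F\gamma_w .
\end{equation}
Taking $F=1$ gives $\E(S_i)_-\le\ln(1+2d)$. Together with \eqref{eq:hyp} and $Y_i=D_i(S_i-G_i)$, this shows in both cases that $\E|S_i|$ and $\E|Y_i|$ are $\cO(U)$.

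{\bf Successive corrections are almost orthogonal.} Let $V_i=\operatorname{span}(y_1,\dots,y_i)$, with $V_0=\{0\}$, and let $p_i$ be the norm of the projection of $X-y_i$ onto $V_i$. Since $\int e^{p_i^2/4}\gamma_w\le2^{i/2}$ and $i=\cO(U)$, inequality \eqref{eq:count} and Jensen's inequality give $\E p_i^2=\cO(U)$.

Put $v_i=y_{i+1}-y_i\in V_{i+1}$. Its projection onto $V_i$ has norm at most $p_i+p_{i+1}$. Moreover,
\[
\|v_i\|^2=d(D_i-D_{i+1})+2(Y_i-Y_{i+1})-2\langle X-y_{i+1},v_i\rangle .
\]
The first term is $(2\tau+o(1))U^2$, and the last is at most $2p_{i+1}\|v_i\|$ in absolute value. Hence, in probability, $\|v_i\|^2/U^2\to2\tau$ and the projection of $v_i/U$ onto $V_i$ tends to zero.

For block $j$, take the $n-1$ vectors $v_i/U$ with $(j-1)n<i<jn$, project them onto $V_{(j-1)n}^\perp$, and form their Gram matrix. We have shown that it tends to $2\tau I$ in probability. So there is $\eta_d\to0$ such that, with probability $1-o(1)$, it is entrywise within $\eta_d$ of $2\tau I$. Call the block \emph{regular} in that case. Regularity is determined by the seed and the word of level $jn$.

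{\bf Accumulating the cost.} With $i$ ranging over block $j$, let $g$ be the vector $(D_iG_i)$ minus its mean, and put
\begin{equation}\label{eq:rho}
\rho_j=\rho((Y_i),g)=\Phi((Y_i))+\frac1n\sum_iD_iG_i-\min_iD_iS_i .
\end{equation}
Let $\phi_j=f(\rho_j/U)$ if block $j$ is regular, and $\phi_j=0$ otherwise. Put $\Lambda_j=\phi_1+\dots+\phi_j$ and $\Lambda_0=0$. Since $f$ is bounded, $|\Lambda_j|=\cO(U)$.

Fix the seed and a word $w$ whose level lies in block $j$, and let $X$ have density $\gamma_w$. All earlier outputs and lengths are now fixed, and each earlier increment $Y_{i+1}-Y_i$ equals $-\langle X,v_i\rangle$ plus a constant. For $l<j$, the variable $\phi_l$ thus depends only on the projection of $X$ onto $V_{ln}$.

Suppose that block $l$ is regular, and condition on the projection of $X$ onto $V_{(l-1)n}$. The increments of $(Y_i/U)$ in block $l$ are then Gaussian with some mean and with covariance $2\tau I+o(1)$. Their dimension is fixed, so their law is within $o(1)$ in total variation of that of the increments of $W+s$ for some $s$. By Lemma~\ref{lem:ball}, the conditional mean of $e^{\phi_l}$ is at most $\frac12+o(1)\le1$. For an irregular block it equals $1$. Successive conditioning gives $\int e^{\Lambda_{j-1}}\gamma_w\le1$.

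Return to the true law of $X$. By \eqref{eq:count}, $\E e^{\Lambda_{j-1}-S_i}\le2d$ for each $i$ in block $j$. Hence
\[
\E\max_i(\Lambda_{j-1}-S_i)_+\le\ln(1+2nd)=o(U).
\]
Since $D_i=1-o(1)$ and $|\Lambda_{j-1}|=\cO(U)$, we get $\E\min_iD_iS_i\ge\E\Lambda_{j-1}-o(U)$. Now \eqref{eq:hyp} and \eqref{eq:rho} give
\[
0\le\E\rho_j\le\delta U-\E\Lambda_{j-1}+o(U).
\]

{\bf Solving the recursion.} Put $m_j=\delta+2\varepsilon-\E\Lambda_{j-1}/U$. For large $d$ and all $j\le N$, we have $m_j\ge\E\rho_j/U+\varepsilon\ge\varepsilon$. The function $f$ is bounded, convex and decreasing, and each block is regular with probability $1-o(1)$. Therefore
\[
m_j-m_{j+1}=\frac{\E\phi_j}U\ge\frac{n\tau}U\Big(\frac{K(1-\varepsilon)}{m_j^2}-2\varepsilon\Big).
\]
Take $\varepsilon$ so small that $K_\varepsilon=K(1-\varepsilon)-2\varepsilon(\delta+2\varepsilon)^2$ is positive. By induction, $m_j$ decreases from $m_1=\delta+2\varepsilon$. Its steps are $\cO(1/U)$, so
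\[
m_j^3-m_{j+1}^3\ge3K_\varepsilon n\tau/U-\cO(U^{-2}).
\]
Sum over $j<N$ and use $m_N>0$ and $Nn\tau/U\to1$. This gives $(\delta+2\varepsilon)^3\ge3K_\varepsilon$. Letting $\varepsilon\to0$ proves $\delta^3\ge3K$. \qed

\subsection{A confined path of small likelihood ratio}

From now on, $\delta=(3K)^{1/3}$. Let $\sW$ be the law of Brownian motion $(R_t)_{t\le T}$ started at $0$.

\begin{lemma}\label{lem:path}
Fix $\varepsilon>0$. For every large integer $B$ there is a law $\Pi\ll\sW$ with the following properties.
\begin{itemize}
\item[(a)] Almost surely, $\max_t|R_t|\le U^{5/4}$.
\item[(b)] For $t=\ln2,2\ln2,\dots,B\ln2$, the density of $\Pi$ with respect to $\sW$ on paths up to time $t$ is at most $e^{R_t+\varepsilon U}$.
\item[(c)] For every $t$, we have $\E(R_t)_+\le(\delta+\varepsilon)U$ in case $\B$, and $R_t\le(\delta+\varepsilon)U$ almost surely in case $\C$.
\end{itemize}
\end{lemma}

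\begin{proof}
In case $\C$, let $V=0$ on $(0,1)$. In case $\B$, let $V(z)=\lambda z$ on $(0,\infty)$ with $\lambda=(2\ai/3)^3$. Let $\psi$ be the positive normalized ground state of $-\partial_z^2+V$, with eigenvalue $e_0$. Let $Z$ be the stationary diffusion with generator $\partial_z^2+2(\psi'/\psi)\partial_z$. It is ergodic, has invariant density $\psi^2$, and never leaves the domain of $V$. Given $Z_0$, its density on $[0,s]$ with respect to Brownian motion from $Z_0$ is
\begin{equation}\label{eq:h}
\frac{\psi(Z_s)}{\psi(Z_0)}\exp\int_0^s\big(e_0-V(Z_u)\big)\,du
\end{equation}
on paths that stay in the domain. In case $\B$, differentiating the eigenvalue in $\lambda$ gives $\E Z_0=\frac23\ai\lambda^{-1/3}=1$. In both cases $e_0-\E V(Z_0)=K$.

Fix an integer $N$ with $\delta(2/N)^{1/3}\le\varepsilon/2$. For $0\le i\le N$ put $\mu_i=\delta(1-i/N)^{1/3}$ and $J_i=\delta-\mu_i$, and put $J_{-1}=0$. Since $\mu_{i-1}^3-\mu_i^3=3K/N$,
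\begin{equation}\label{eq:J}
\frac K{N\mu_{i-1}^2}\le J_i-J_{i-1},\qquad J_i-J_{i-2}\le\frac\varepsilon2 .
\end{equation}

Divide $[0,T]$ into $N$ equal epochs. After the first $U^{3/2}$ time units of epoch $i$, let
\[
R_t=U\big(J_{i-1}+\mu_{i-1}Z^{(i)}_{t/(\mu_{i-1}U)^2}\big),
\]
where the $Z^{(i)}$ are independent copies of $Z$. Fill the initial part of each epoch with a Brownian bridge, so that $R$ is continuous and $R_0=0$. Call this law $\Pi_0$, and let $h_t$ be its density up to time $t$. Each of the following holds with $\Pi_0$-probability $1-o(1)$.

First, every bridge stays within $U^{0.9}$ of its chord. Then $R_t\ge(J_{i-2}-o(1))U$ throughout epoch $i$, and in case $\C$ also $R_t\le(\delta+o(1))U$.

Second, (a) holds. Only case $\B$ needs an argument. There the drift of $Z$ is negative above a fixed level, and $\psi^2$ has all moments. So the maximum of $Z$ over a unit interval has all moments, and a union bound over $\cO(U)$ unit intervals applies.

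Third, at the end of each epoch $i$ we have $\ln h_t\le(J_i+o(1))U$. Indeed, a bridge contributes the density of its endpoint divided by a Gaussian transition density. The logarithm of this factor is at most $\cO(1)+(\text{displacement})^2/(4U^{3/2})$, which is $o(U)$ in probability. By \eqref{eq:h} and the ergodic theorem, the rest of epoch $i$ adds $KU/(N\mu_{i-1}^2)+o(U)$ to the logarithm, in probability. Now sum and use \eqref{eq:J}.

Fourth, $h_t\le T^2h_{t'}$ for all times $t$ listed in (b), where $t'$ is the end of the epoch containing $t$. This follows from $\E_{\Pi_0}[h_t/h_{t'}]\le1$, Markov's inequality and a union bound.

Let $\Pi$ be $\Pi_0$ conditioned on these four events. On them, $\ln h_t\le R_t+(\varepsilon/2+o(1))U$ at the listed times, by \eqref{eq:J}. Conditioning multiplies densities, and means of nonnegative variables, by at most $1+o(1)$. This proves (a), (b) and case $\C$ of (c). In case $\B$, the diffusion parts of $R$ are nonnegative and have mean $\delta U$ under $\Pi_0$. So $\E_{\Pi_0}(R_t)_+\le\delta U+\cO(U^{3/4})$ for all $t$, and (c) follows.
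\end{proof}

\subsection{Upper bounds}

Assume $B=\cO(d)$ and $B/\log^3d\to\infty$, and fix a small $\varepsilon>0$. We build trees of depth $B'=\lceil B+5B^{1/3}\rceil$. In this subsection $T$ and $U$ are defined from $B'$, which changes $U$ by a factor $1+o(1)$. Scale the input so that $\|x\|^2=d$.

{\bf The law $\sQ$.} Under $\sQ$, let $(y_t)_{t\le T}$ be the centered Gaussian process with independent increments and $\operatorname{Cov}y_t=(1-D(t))I$. Put
\[
z_t=\frac{x-y_t}{\sqrt{D(t)}},\qquad r_t=\frac{\|z_t\|^2-d}2,\qquad R_t=\sqrt d\,\big(\|z_t\|-\sqrt d\big).
\]
Then $R_0=0$, $r_t=R_t+R_t^2/(2d)$, and
\begin{equation}\label{eq:err}
\|x-y_t\|^2/d=D(t)(1+2r_t/d).
\end{equation}

{\bf The law $\sP$.} The ratio of the densities of $N(y_t,D(t)I)$ and $N(0,I)$ at $x$ equals $e^{t-r_t}$, and it is a $\sQ$-martingale. Let $\sP_0$ be the law with this density process. Under $\sP_0$, the process $y$ is a Brownian bridge towards $x$ run with the clock $1-D(t)$. Thus, for $s<t$, the conditional law of $z_t$ given the past is
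\[
N\big(e^{-(t-s)/d}z_s,\ (1-e^{-2(t-s)/d})I\big).
\]
So $z$ is an Ornstein--Uhlenbeck process, and by rotation invariance $R$ is Markov in the filtration of $y$. By It\^o's formula its generator is $\partial^2+\kappa\,\partial$, where
\[
\kappa(R)=-\frac{1+2R+R^2/d}{d+R}.
\]
On paths bounded by $U^{5/4}$, Girsanov's theorem and It\^o's formula show that the law of $R$ up to time $t$ has log-density
\[
\frac12\int_0^{R_t}\kappa(u)\,du-\int_0^t\Big(\frac{\kappa'(R_s)}2+\frac{\kappa(R_s)^2}4\Big)ds
=\cO\Big(\frac{U^{5/2}}d+\frac Td+\frac{TU^{5/2}}{d^2}\Big)=\cO(1)
\]
with respect to $\sW$.

Obtain $\sP$ by reweighting $\sP_0$ with a function of $R$, so that $R$ has the law $\Pi$ of Lemma~\ref{lem:path}. By the Markov property and (b), at each time $t=b\ln2$ the density of $\sP$ with respect to $\sQ$ is at most
\[
\cO(1)\,e^{t-r_t}e^{R_t+\varepsilon U}\le\cO(1)\,2^be^{\varepsilon U}.
\]
The same bound holds for the sampled sequence $(y_{\ln2},\dots,y_{b\ln2})$, whose density is a conditional expectation of this one. By (a), $r_t=R_t+o(1)$ uniformly under $\sP$.

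{\bf One tree.} Apply Lemma~\ref{lem:tree} to the sampled sequence, with $N_b=2^{m+b}$. For a suitable integer $m=\varepsilon U/\ln2+\cO(\log d)$, its variance bound is at most $d^{-5}$. Use the function $F=1$ and the $B'$ functions $\min\{1,(r_{b\ln2})_+/(2U^{5/4})\}$. By Chebyshev's inequality, with probability at least $\frac12$ all the averages $Z_F$ are within $1/d$ of their means. Call the tree \emph{good for $x$} in that case.

In case $\B$, choose a leaf of a good tree with probability proportional to its weight. By (c), $\E r_{b\ln2}\le(\delta+2\varepsilon)U$ for every $b$, where the mean is over this choice. In case $\C$, property (c) lets us take a version of the weight that vanishes unless $r_{b\ln2}\le(\delta+2\varepsilon)U$ for all $b$. Choose the first leaf of positive weight. By \eqref{eq:err} and $1+u\le e^u$, the normalized squared error at depth $b$ is at most
\begin{equation}\label{eq:final}
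D\big(b\ln2-(\delta+2\varepsilon)U\big),
\end{equation}
in expectation in case $\B$ and surely in case $\C$.

{\bf All inputs.} Take a $d^{-2}$-net of the unit sphere with at most $(3d^2)^d$ points, and draw $d^2$ independent trees. Since $(3d^2)^d2^{-d^2}<1$, some realization contains a good tree for every net point. Fix it as the codebook.

The encoder rounds its input to the net, sends the index of a good tree, and then sends the path. Level $\alpha\in A_B$ reads the path to depth
\[
b=\Big\lceil\frac d2\log\frac1\alpha+\frac{(\delta+2\varepsilon)U}{\ln2}\Big\rceil+1\le B'.
\]
By \eqref{eq:final}, the error (in case $\B$, its root mean square) is at most $2^{-1/d}\sqrt\alpha+d^{-2}$. This is at most $\sqrt\alpha$ for large $d$, since $\alpha$ is bounded away from $0$. The overhead is at most $(\delta+3\varepsilon)U+\cO(\log d)$ nats. As $\varepsilon$ is arbitrary, Theorems~\ref{thm:B} and~\ref{thm:C} follow. \qed

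\subsection{Proof of Corollary \ref{cor}}

The upper bound holds because $c_\B<c_\C<4$. There is $\eta>0$ such that both overheads are at least $2B^{1/3}$ whenever $d\ge1/\eta$ and $\log^4d\le B\le\eta d$. Otherwise, letting $\eta\to0$ would produce a sequence contradicting Theorem~\ref{thm:B} or Theorem~\ref{thm:C}. For $B>\eta d$, use $A_{\eta d}\subset A_B$. \qed

\section{Finitely Many Accuracies: Proof of Theorem \ref{thm:k}}

Write $P_j=P(\alpha_j,d)$ and $\alpha_0=1$. Constants depend only on the levels.

\subsection{Lower bound}

Consider a scheme whose overhead is at most $\Delta$ nats. We may assume $0\le\Delta\le k\ln d$. Let $x$ have the uniform law $\sigma$ on the unit sphere, and let $L_j$ be the length of the level-$j$ word in nats. Put
\[
y_j=\cC_{\alpha_j}(x),\qquad u_j=y_j/\|y_j\|,\qquad a_j=\langle x,u_j\rangle,\qquad \varrho_j=\sqrt{1-\alpha_j}.
\]
The error guarantee implies $0<\|y_j\|\le2$ and $a_j\ge\varrho_j$.

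Let $F$ be a nonnegative function of the seed, the level-$j$ word and $x$. Let $Z=\int F\,d\sigma$, with the seed and the word held fixed. Kraft's inequality gives $\E[e^{-L_j}F/Z]\le1$, and so
\begin{equation}\label{eq:jensen}
\E\ln(F/Z)\le\E L_j\le-\ln P_j+\Delta .
\end{equation}
We apply this three times.

{\bf The input lies near each cap boundary.} Take $F=1_{a_j\ge\varrho_j}\big(P_j/P(1-a_j^2,d)\big)^{1/2}$. For a uniform point of the cap, $P(1-a_j^2,d)/P_j$ is uniform on $[0,1]$, so $Z=2P_j$. The monotonicity noted before \eqref{eq:P} gives
\[
\ln F\ge\frac{d-1}4\ln\frac{\alpha_j}{1-a_j^2}\ge\frac{d-1}2\varrho_j(a_j-\varrho_j).
\]
Hence
\begin{equation}\label{eq:near}
\E(a_j-\varrho_j)=\cO\big((1+\Delta)/d\big).
\end{equation}

{\bf The cap centers are well separated.} Let $V_j$ be a $j$-dimensional space containing $u_1,\dots,u_j$, chosen as a function of the seed and the level-$j$ word. Put $\beta_j=\operatorname{dist}(x,V_j)^2$, so that $\beta_j\le\alpha_j$. For a fixed space and uniform $x$, this variable has the Beta$(\frac{d-j}2,\frac j2)$ law. Thus $F=\beta_j^{-(d-j-1)/2}$ has $Z=\cO(d^{j/2})$, and \eqref{eq:jensen} gives $\E\ln(\alpha_j/\beta_j)=\cO(\log d/d)$.

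By Markov's inequality, with probability $1-\cO(\log d/d)$ we have $\beta_j\ge(\alpha_j+\alpha_{j+1})/2$ for all $j<k$. In that case $\operatorname{dist}(y_{j+1},V_j)\ge\sqrt{\beta_j}-\sqrt{\alpha_{j+1}}$ is bounded below. So there is $c>0$ such that the Gram determinant of $u_1,\dots,u_k$ is at least $c$ with probability $1-\cO(\log d/d)$.

{\bf The last word pays for every boundary.} Put $\lambda=d/(1+\Delta)$. If the determinant is below $c$, take $F=1_{a_k\ge\varrho_k}$, for which $Z=P_k$. Otherwise take
\[
F=1_{a_k\ge\varrho_k}\prod_{j<k}e^{-\lambda(a_j-\varrho_j)}1_{a_j\ge\varrho_j}.
\]
For such fixed centers and uniform $x$, the density of $(a_1,\dots,a_k)$ is at most $\cO(d^{k/2})(1-a_k^2)^{(d-k-2)/2}$. Integrating and using \eqref{eq:P}, we find
\[
Z=\cO\big(d^{k/2-1}\alpha_k^{d/2}\lambda^{-(k-1)}\big)=\cO(P_k)\Big(\frac{1+\Delta}{\sqrt d}\Big)^{k-1}.
\]
By \eqref{eq:near}, $\E\ln F\ge-\cO(1)$. Hence \eqref{eq:jensen} with $j=k$ yields
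\[
\Delta\ge\Big(1-\cO\Big(\frac{\log d}d\Big)\Big)(k-1)\ln\frac{\sqrt d}{1+\Delta}-\cO(1)
\ge(k-1)\Big(\frac12\ln d-\ln\ln d\Big)-\cO(1).
\]

\subsection{Upper bound}

Let $\sQ$ be the law of a uniform orthonormal frame $(v_1,\dots,v_k)$. Put
\[
c_i=\sqrt{\alpha_{i-1}-\alpha_i},\qquad y_j=\sum_{i\le j}c_iv_i,\qquad
\xi_i=\langle x,v_i\rangle,\qquad \zeta_j=d\sum_{i\le j}c_i(\xi_i-c_i).
\]
Then $\|x-y_j\|^2=\alpha_j-2\zeta_j/d$. Set $h=\frac{\alpha_k}4\ln d$. Obtain $\sP$ by reweighting $\sQ$ with a function of $\zeta$, so that $\zeta$ is uniform on the box $[0,h]^{k-1}\times[0,1]$. Every frame of positive weight meets all $k$ error bounds.

Under $\sQ$, the density of $(\xi_1,\dots,\xi_j)$ is of order $d^{j/2}(1-\sum_{i\le j}\xi_i^2)^{(d-j-2)/2}$. On the box,
\[
1-\sum_{i\le j}\xi_i^2=\alpha_j-2\zeta_j/d+\cO(h^2/d^2).
\]
So the density of $(\zeta_1,\dots,\zeta_j)$ there is of order $d^{-j/2}\alpha_j^{d/2}e^{-\zeta_j/\alpha_j}$, which is of order $P_jd^{-(j-1)/2}e^{-\zeta_j/\alpha_j}$.

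Given $v_1,\dots,v_j$, the law of the remaining $\xi_i$ depends only on $\xi_1,\dots,\xi_j$. The density $w_j$ in Lemma~\ref{lem:tree} is therefore the ratio of the two densities of $(\zeta_1,\dots,\zeta_j)$. On the box, $e^{\zeta_j/\alpha_j}\le d^{1/4}$ for $j<k$, and $e^{\zeta_k/\alpha_k}=\cO(1)$. It follows that
\[
w_j\le M_j:=CP_j^{-1}(\sqrt d/h)^{k-1},\qquad j=1,\dots,k,
\]
for a constant $C$.

Let $N_j$ be the least power of two that is at least $2kM_j$. These numbers are nondecreasing in $j$. Lemma~\ref{lem:tree} with $F=1$ gives variance at most $\frac12$, so the tree has a leaf of positive weight with probability at least $\frac12$.

Let the shared seed provide independent copies of the tree. The encoder sends in unary the index of the first copy that has such a leaf, which takes at most two bits on average. It then sends the path to that leaf. The words of each level are prefix-free, and level $j$ has expected length at most
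\[
2+\log N_j=-\log P_j+(k-1)\Big(\frac12\log d-\log\log d\Big)+\cO(1).
\]
This completes the proof of Theorem~\ref{thm:k}. \qed

\end{document}
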